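\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\field}{\mathbb{F}}
\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\hypercube}{\{0,1\}^n}
\newcommand{\range}[2]{[#1..#2]}
\DeclareMathOperator{\gl}{GL}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Affine OneMax from One Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A short proof is given of Berny's theorem that affine OneMax (AOM)
  functions can be exactly learned and maximized with polynomially
  many evaluations. The function is evaluated at the bit vectors with
  at most three ones, and these values are combined into one
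  determinant, a polynomial of degree $n$. Its roots, written in
  binary, are the rows of the hidden matrix. Neither probability nor
  Fourier analysis is needed. The resulting algorithm is deterministic
  and nonadaptive, runs in polynomial time, and makes $O(n^3)$
  evaluations instead of $O(n^{10}\log^2 n)$.
\end{abstract}

\section{Introduction}

Test functions for black box optimization can be made harder by hiding
their natural coordinates. Berny \cite{berny} hid those of OneMax
behind an invertible affine map of $\hypercube$ and called the
resulting functions affine OneMax (AOM) functions. In his experiments
on a random instance, standard heuristics do no better than random
search. His main result \cite[Theorem~2]{berny} is that the class is
nevertheless tractable. For every $\delta\in(0,1)$, a randomized
algorithm exactly learns and maximizes any AOM function, with
probability at least $1-\delta$, within $m_1m_2n^2+m_3n$ evaluations,
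where
\begin{equation*}
  m_1=\Theta\bigl(n^4\log\tfrac{n^2}{\delta}\bigr),\quad
  m_2=\Theta\bigl(n^4\log\tfrac{n^2m_1}{\delta}\bigr),\quad
  m_3=\Theta\bigl(n^2\log\tfrac{n}{\delta}\bigr).
\end{equation*}
It follows that the unrestricted black box complexity \cite{droste} of
the class is $O(n^{10}\log^2 n)$. The proof adapts the tree search of
Kushilevitz and Mansour \cite{km} and controls three families of
sample averages with Hoeffding's inequality.

AOM functions have only $n+1$ nonzero Fourier coefficients, so other
work on sparse spectra also bears on them. The shortest earlier route
that we know is the counting argument recalled by Haviv and Regev
\cite[Sec.~1.2.2 and Claim~2.2]{haviv-regev}. By the uncertainty
principle, two distinct AOM functions disagree on a fraction
$\Omega(1/n)$ of the hypercube, and a union bound shows that $O(n^3)$
random evaluations are likely to leave a single candidate. That
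argument offers only exhaustive search to find the candidate. The
algorithm of Kocaoglu et al.\ \cite{kocaoglu} for sums of independent
parities also takes exponential time here. Randomized sparse Fourier
transforms \cite{amrollahi,cheraghchi-lyu} are more general and need a
longer analysis. The one in \cite{amrollahi} uses $O(kd\log n)$
evaluations for $k$ coefficients of degree at most $d$, hence fewer
than we do. Our aim is the simplest proof rather than the smallest
exponent.

In this paper, sampling and search are replaced by a formula: the rows
of the hidden matrix are the roots of an explicit determinant. The
proof consists of two identities, and the tools behind them are old.
The first is inclusion-exclusion, known for Hamming weights as
combinatorial polarization \cite{ward}. The second is a matrix pencil
built from moments of order two and three, as in latent class analysis
\cite{green,anderson} and in Jennrich's algorithm for tensor
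decomposition \cite{harshman,leurgans}. Encoding each unknown term as
one integer root is an idea from the sparse interpolation algorithm of
Ben-Or and Tiwari \cite{benor-tiwari}. Our contribution is to notice
that these tools fit AOM functions exactly. Each moment is given
without error by at most eight evaluations, and a bit matrix which is
invertible over $\field_2$ is also invertible over $\rationals$.

Sec.~\ref{sec:general} sets the notation. Sec.~\ref{sec:complexity}
proves the theorem, without appeal to any of the works above, then
discusses running time and the choice of evaluation points.
Sec.~\ref{sec:conclusion} gives an extension and an open question.

\section{General case}
\label{sec:general}

OneMax is the function $\ell$ which counts the ones of a bit vector.
For $R\subseteq\range{1}{n}$, let $e_R\in\hypercube$ be the vector
whose ones are at the positions in $R$.

\paragraph{Definition and basic properties}

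The class $\mathcal{F}$ of AOM functions consists of the functions
$f(x)=\ell(Mx+b)$, with $M\in\gl(n,\field_2)$, $b\in\hypercube$, and
$Mx+b$ computed modulo 2. The unique maximal point of $f$ is the
solution over $\field_2$ of $Mx=1^n+b$. Reordering the rows of $M$
together with the bits of $b$ does not change $f$. To learn $f$
exactly is to find $(M,b)$ up to such a reordering. The black box
complexity $B_{\mathcal{F}}$ is the infimum, over randomized
algorithms, of the worst-case expected number of evaluations made
until the maximal point has been evaluated.

\paragraph{Integer encoding}

Unless $\field_2$ is mentioned, we treat the entries of $M$ as the
integers 0 and 1. For $i\in\range{1}{n}$, let
\begin{equation*}
  r_i=\sum_{l=1}^n 2^{l-1}M_{il}
  \qquad\text{and}\qquad
  s_i=(-1)^{b_i}.
\end{equation*}
Thus $r_i$ is row $i$ read as a binary number, least significant bit
first. Let $h=n-2f$. Since $1-2y=(-1)^y$ for a bit $y$, we have
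\begin{equation}
  \label{eq:h}
  h(e_R)=\sum_{i=1}^n s_i\prod_{j\in R}(-1)^{M_{ij}}.
\end{equation}

\section{Black box complexity}
\label{sec:complexity}

For $S\subseteq\range{1}{n}$, define a number $c_S$, and then an
$n\times n$ matrix $A(z)$ in one variable $z$, by
\begin{align}
  c_S&=2^{-|S|}\sum_{R\subseteq S}(-1)^{|R|}\,h(e_R),
       \label{eq:c}\\
  A(z)_{jk}&=z\,c_{\{j,k\}}-\sum_{l=1}^n 2^{l-1}c_{\{j,k,l\}}.
       \label{eq:A}
\end{align}
The indices $j,k,l$ may coincide, in which case the sets are smaller.
Note that $A(z)$ depends only on the values of $f$ at vectors with at
most three ones.

\begin{lemma}
  \label{lemma:c}
  For all $S\subseteq\range{1}{n}$,
  $c_S=\sum_{i=1}^n s_i\prod_{j\in S}M_{ij}$.
\end{lemma}

\begin{proof}
  On the right-hand side, substitute $M_{ij}=(1-(-1)^{M_{ij}})/2$ and
  expand the product. By \eqref{eq:h}, the result is \eqref{eq:c}.
\end{proof}

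\begin{lemma}
  \label{lemma:det}
  The polynomial $\det A(z)$ is a nonzero constant multiple of
  $\prod_{i=1}^n(z-r_i)$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lemma:c},
  $A(z)_{jk}=\sum_i M_{ij}\,s_i(z-r_i)\,M_{ik}$. Coinciding indices
  make no difference, because $M_{ij}^2=M_{ij}$. In matrix form,
  \begin{equation*}
    A(z)=M^\intercal
    \diag\bigl(s_1(z-r_1),\ldots,s_n(z-r_n)\bigr)\,M,
  \end{equation*}
  so $\det A(z)=\pm(\det M)^2\prod_i(z-r_i)$. As $M$ is invertible
  over $\field_2$, the integer $\det M$ is odd, hence nonzero.
\end{proof}

\begin{theorem}
  \label{theorem:main}
  A deterministic algorithm exactly learns and maximizes every
  $f\in\mathcal{F}$ from its values at the $N=(n^3+5n+6)/6$ vectors
  with at most three ones.
\end{theorem}

\begin{algorithm}[ht]
  \caption{Determinant algorithm for $\mathcal{F}$}
  \label{algo:main}
  \begin{algorithmic}[1]
    \STATE evaluate $f(e_R)$ for all $R$ with $|R|\le 3$
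    \STATE form $A(z)$ by \eqref{eq:c} and \eqref{eq:A}
    \STATE $M\leftarrow$ the matrix whose rows are the roots of
    $\det A(z)$ in binary
    \STATE solve $M^\intercal s=(c_{\{1\}},\ldots,c_{\{n\}})^\intercal$
    over $\rationals$ and set $b_i\leftarrow(1-s_i)/2$
    \RETURN $M$, $b$, and the solution over $\field_2$ of $Mx=1^n+b$
  \end{algorithmic}
\end{algorithm}

\begin{proof}
  We use Alg.~\ref{algo:main}. By Lemma~\ref{lemma:det}, line~3 finds
  the rows of the hidden matrix, and we may assume that they are in
  the right order. By Lemma~\ref{lemma:c}, the true signs satisfy the
  system in line~4, which has no other solution since $\det M\neq0$.
  Line~5 therefore returns $(M,b)$ and the maximal point.
\end{proof}

This contains \cite[Theorem~2]{berny} for all $n$ and $\delta$. Indeed,
the success probability is 1 and $N\le 2n^3$, whereas the proof given
there takes $m_1\ge 8n^4$.

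\begin{corollary}
  $B_{\mathcal{F}}\le N+1=O(n^3)$.
\end{corollary}

\begin{proof}
  Run Alg.~\ref{algo:main} and evaluate $f$ at the point it returns.
\end{proof}

The proof of the main result is complete. The rest of this section
consists of complements.

\paragraph{Example}

Let $f(x)=\ell(x_1+x_2,\ x_2+x_3+1,\ x_1+x_2+x_3)$, with sums modulo
2. Its values give
\begin{equation*}
  \det A(z)=
  \begin{vmatrix}
    2z-10 & 2z-10 & z-7\\
    2z-10 & z-4 & -1\\
    z-7 & -1 & -1
  \end{vmatrix}
  =-(z-3)(z-6)(z-7).
\end{equation*}
The roots 3, 6, 7 spell the rows $(1,1,0)$, $(0,1,1)$, $(1,1,1)$. The
system $M^\intercal s=(2,1,0)^\intercal$ then yields $s=(1,-1,1)$,
that is, $b=(0,1,0)$.

\paragraph{Running time}

Berny's theorem counts only evaluations, but his algorithm runs in
polynomial time, and so does Alg.~\ref{algo:main}. Determinants of
rational matrices and solutions of rational linear systems can be
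computed in time polynomial in the bit length of the input
\cite{edmonds}. The coefficients of $A(z)$ are integers of $O(n)$
bits. This covers line~4 and, by interpolation at $z=0,\ldots,n$, the
computation of $P(z)=\prod_i(z-r_i)$.

It remains to find the roots. An integer $t$ exceeds every $r_i$ if
and only if all coefficients of $P(z+t)=\prod_i(z+t-r_i)$ are
positive. One direction follows by expanding the product. For the
other, the real roots of a polynomial with positive coefficients are
negative. Binary search in $\range{0}{2^n}$ thus finds the largest
root $r$ with $O(n)$ such tests, on integers of $O(n^2)$ bits. We
divide $P$ by $z-r$ and repeat.

\paragraph{Evaluation points}

The number three in Theorem~\ref{theorem:main} cannot be lowered.

\begin{theorem}
  For all $n\ge4$, there are two AOM functions with different maximal
  points which agree at all vectors with at most two ones.
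\end{theorem}

\begin{proof}
  First let $n=4$. With sums modulo 2 and $p=x_1+x_2+x_3+x_4$, set
  \begin{align*}
    f(x)&=\ell(x_4,\ 1+x_1+x_4,\ 1+x_2+x_4,\ 1+x_3+x_4),\\
    g(x)&=\ell(p,\ 1+x_1+p,\ 1+x_2+p,\ 1+x_3+p).
  \end{align*}
  Both affine maps are invertible: adding the first coordinate to the
  others reveals $x_1,x_2,x_3$, and the first coordinate then gives
  $x_4$. The maximal points are $(1,1,1,1)$ and $(1,1,1,0)$. With
  $y_j=(-1)^{x_j}$, Eq.~\eqref{eq:h} gives
  $2(g(x)-f(x))=y_4(1-y_1)(1-y_2)(1-y_3)$, which vanishes unless
  $x_1=x_2=x_3=1$. For $n>4$, append the coordinates $x_5,\ldots,x_n$
  to both maps.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The hidden matrix of an AOM function can be read off the roots of one
determinant, formed from the values of the function within Hamming
distance three of the origin. This proves Berny's theorem with no
probability of error and with a cubic number of evaluations.

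The argument also covers the weighted functions
$f(x)=\sum_i w_i\,(Mx+b)_i$ suggested at the end of \cite{berny}, with
unknown nonzero rational weights. With $s_i=w_i(-1)^{b_i}$,
Eq.~\eqref{eq:h} holds up to an additive constant, which cancels in
\eqref{eq:c} when $S\neq\emptyset$, and the sign in the proof of
Lemma~\ref{lemma:det} becomes $\prod_i s_i\neq0$. The same evaluations
therefore give $M$ and $s$. The maximal point is the one at which the
bit $(Mx)_i$ equals 1 exactly when $s_i>0$.

We leave open the exact order of $B_{\mathcal{F}}$, for which Berny
\cite[Theorem~3]{berny} gives the lower bound $\Omega(n/\log n)$.

\end{document}
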